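\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{corollary}[theorem]{\sffamily Corollary}
\newtheorem{definition}[theorem]{\sffamily Definition}
\newtheorem{remark}[theorem]{\sffamily Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VA}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}_\beta}
\newcommand{\VM}{\mathbf{M}}\newcommand{\VO}{\mathbf{O}}
\newcommand{\VP}{\mathbf{P}}\newcommand{\VV}{\mathbf{V}}
\newcommand{\VW}{\mathbf{W}}\newcommand{\VX}{\mathbf{X}}
\newcommand{\Id}{\mathbf{Id}}\newcommand{\VPi}{\boldsymbol{\Pi}}
\newcommand{\Va}{\mathbf{a}}\newcommand{\Ve}{\mathbf{e}}
\newcommand{\Vh}{\mathbf{h}}\newcommand{\Vp}{\mathbf{p}}
\newcommand{\Vr}{\mathbf{r}}\newcommand{\Vu}{\mathbf{u}}
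\newcommand{\Vv}{\mathbf{v}}\newcommand{\Vw}{\mathbf{w}}
\newcommand{\Vx}{\mathbf{x}}\newcommand{\Vy}{\mathbf{y}}
\newcommand{\Vz}{\mathbf{z}}\newcommand{\Vo}{\mathbf{0}}
\newcommand{\Vxi}{\boldsymbol{\xi}}\newcommand{\Vze}{\boldsymbol{\zeta}}
\newcommand{\Vrho}{\boldsymbol{\rho}}\newcommand{\ud}{\mathbf{u}^\dagger}
\newcommand{\CT}{\mathcal{T}}\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}\newcommand{\CE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\N}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{argmin}

\title{A polynomial measurement threshold for spurious minimizers\\ in non-convex multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-penalty regularization with an $\ell_q$ penalty, $0<q<1$, reduces to a single-penalty problem either by augmenting the measurement matrix or by an infimal convolution of the penalties. Both reductions preserve global minimizers. We ask what they do to the spurious local ones. The augmented functional always has a local minimizer at zero. In contrast, we show that for bounded $s$-sparse signals in $\R^n$ all critical points of the infimal convolution functional are accurate once the number of Gaussian measurements exceeds, up to a logarithm, $s\,(n/s)^{(2-2q)/(4-3q)}$. No measurement matrix and no choice of parameters can lower this order. For a fixed signal with pre- and post-measurement noise we find the order of the Gaussian threshold including the logarithm. Above it the critical point is unique and has the correct support, and the thresholding iterations of both reductions converge to it linearly from every initial point.
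\end{abstract}

\section{Introduction}

A sparse signal is often perturbed before it is measured, and again afterwards. The data then take the form
\begin{equation}\label{eq:model}
\Vy=\VA(\ud+\Vv^\dagger)+\Vxi=\VA\ud+\Vze,\qquad \Vze:=\VA\Vv^\dagger+\Vxi,
\end{equation}
where $\VA\in\R^{m\times n}$, the signal $\ud$ has at most $s$ non-zero entries, and $\Vv^\dagger$ and $\Vxi$ are noise. For typical compressed sensing matrices the variance of $\Vv^\dagger$ enters $\Vze$ multiplied by $n/m$, which is called noise folding \cite{ACE}. Multi-penalty regularization \cite{NP,GN} estimates the signal together with its perturbation by minimizing
\[
\CT(\Vu,\Vv)=\frac12\N{\VA(\Vu+\Vv)-\Vy}_2^2+\frac\alpha q\N{\Vu}_q^q+\frac\beta2\N{\Vv}_2^2,\qquad \alpha,\beta>0.
\]
Throughout this paper $0<q<1$.

Kereta, Maly and Naumova \cite{KMN} study two ways of removing one of the variables. Minimizing over $\Vv$ gives the \emph{augmented} functional
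\begin{equation}\label{eq:F}
\CF(\Vu)=\frac12\N{\Bb\Vu-\Vy_\beta}_2^2+\frac\alpha q\N{\Vu}_q^q,
\end{equation}
where $\Bb=\VW^{1/2}\VA$, $\Vy_\beta=\VW^{1/2}\Vy$ and $\VW=(\Id_m+\VA\VA^\top/\beta)^{-1}$. Minimizing over all splittings of $\Vw=\Vu+\Vv$ gives the \emph{infimal convolution} functional
\begin{equation}\label{eq:G}
\CG(\Vw)=\frac12\N{\VA\Vw-\Vy}_2^2+g(\Vw),\qquad
g(\Vw)=\min_{\Vu\in\R^n}\frac\alpha q\N{\Vu}_q^q+\frac\beta2\N{\Vw-\Vu}_2^2.
\end{equation}
They show that the global minimizers of $\CT$, $\CF$ and $\CG$ correspond to each other, and they propose $\CG$ because proximal gradient descent on it does not require computing $\Bb$.

A descent method, however, may stop at any local minimizer. The origin is a local minimizer of $\CF$ for all data, since $|t|^q$ has infinite slope at zero. The function $g$ is quadratic near zero, so this obstruction is absent for $\CG$. This leads to our question. \emph{Can the infimal convolution remove all spurious local minimizers, and how many measurements does this take?}

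\subsection{Contribution}

We show that it can, and that the cost is governed by the exponent
\[
\kappa=\frac{2-2q}{2-q}\in(0,1).
\]
Up to a logarithmic factor, local minimizers of $\CG$ that are far from the signal disappear when
\begin{equation}\label{eq:law}
m\asymp s\Big(\frac nm\Big)^{\kappa},\qquad\text{that is,}\qquad m\asymp s\Big(\frac ns\Big)^{\frac{2-2q}{4-3q}}.
\end{equation}
Sufficiency holds for matrices with the restricted isometry property and $\N{\VA}^2\lesssim n/m$. It covers all critical points, with no restriction on their sparsity, norm or energy (Theorem \ref{thm:upper}). Necessity holds for \emph{every} matrix and all $\alpha,\beta$, already without noise (Theorem \ref{thm:lower}). The minimizers that we construct also trap both algorithms of \cite{KMN}, for all step sizes admitted there.

For Gaussian measurements of a fixed signal we prove matching conditions, including the logarithm and the noise level, for $\CG$ to have a single critical point with the correct support (Theorem \ref{thm:gauss}). For $q=1/2$, no noise and entries of comparable size, the threshold is $m\asymp n^{2/5}(s\log n)^{3/5}$. Above it both algorithms find the global minimizer from every initial point.

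\subsection{Related Work}

The augmented formulation goes back to \cite{GN} for $q=1$, and the same elimination underlies the SR3 framework \cite{SR3}. The rates in \cite[Theorems 2.7 and 2.11]{KMN}, like the single-penalty results in \cite{BLR,ZLX,HLMY}, concern convergence to a limit that depends on the initialization. They do not relate this limit to $\ud$. Avoiding saddle points \cite{BHWY} does not settle the matter, since our bad points are strict local minimizers. Global $\ell_q$ minimization needs only $m\gtrsim s\log(en/s)$ measurements \cite{FL}.

Closest to our upper bounds are results on local solutions of concave regularization. Zhang and Zhang \cite{ZZ} prove uniqueness among sparse local solutions, and point out that the minimizer at zero prevents this for $\ell_q$. Loh and Wainwright \cite{LW15,LW17} control all stationary points, for weakly convex penalties and under an $\ell_1$ side constraint. The penalty $g$ has concave kinks and is not weakly convex. That a relaxation can keep the global minimizers and delete local ones is known for the $\ell_0$ penalty \cite{SBA}. For that relaxation Carlsson, Gerosa and Olsson \cite{CGO} show that any further stationary point has a larger support. They obtain uniqueness when a cardinality bound is built into the functional. Our uniqueness argument is of the type used in \cite{ZZ,CGO}. The additional step is to exclude dense critical points, and this step produces the exponent $\kappa$.

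On the negative side, \cite{ZWJ} constructs a particular matrix for which separable regularizers have bad local minimizers. Liu and Barber \cite{LB} characterize the worst case of thresholding to a prescribed cardinality, with a lower bound given by a specially constructed objective. In Theorem \ref{thm:lower} the matrix is arbitrary. We are not aware of an earlier upper or lower bound of the form \eqref{eq:law}.

We borrow several tools. Definition \ref{def:stat} is the $L$-stationarity of \cite{BE}. The bound on residual correlations by subadditivity appears in \cite{ZZ}, and support sizes of $\ell_q$ minimizers are bounded through optimality conditions in \cite{CXY}. We also use maximal volume submatrices \cite{MO}, the $\ell_1$-quotient property \cite{Woj}, and a leave-one-out argument in the spirit of \cite{EK}.

\subsection{Notation}

Matrices and vectors are bold, $u_i$ is an entry of $\Vu$, and $\Ve_i$ is a standard basis vector. For $I\subset[n]=\{1,\dots,n\}$, we write $\VA_I$ for the corresponding column submatrix and $\R^I$ for the vectors supported in $I$. The spectral norm is $\N{\cdot}$, and we assume $\VA\ne\Vo$. The orthogonal projection onto a subspace $E$ is $\VP_E$, and $\VPi$ is the projection onto the row space of $\VA$. A point is critical if the limiting subdifferential there contains zero. The letters $c,C$ denote positive absolute constants that may change from line to line.

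We put $\psi(t)=|t|^q/q$ and
\[
P_\gamma(\Vz)=\argmin_{\Vu\in\R^n}\frac12\N{\Vu-\Vz}_2^2+\frac\gamma q\N{\Vu}_q^q.
\]
This set-valued map is locally bounded and has a closed graph. For fixed $\gamma$, the non-zero entries of its values are bounded away from zero \cite[Lemma 5.1]{BLR}. Finally, for $b\ge0$ let
\begin{equation}\label{eq:Theta}
\Theta(b)=\inf_{t>0}\Big(\frac{bt}2+\frac{\alpha t^{q-1}}q\Big)=c_q\,\alpha^{\frac1{2-q}}\,b^{\kappa/2},\qquad
c_q=\min_{t>0}\Big(\frac t2+\frac{t^{q-1}}q\Big)\ge1.
\end{equation}
We often use that $\frac\kappa2+\frac1{2-q}=1$.

\section{Main Results}

Define
\[
\Vp(\Vu)=\Bb^\top(\Vy_\beta-\Bb\Vu),\qquad w(\Vu)=\Vu+\beta^{-1}\Vp(\Vu),\qquad \tau^\star=\N{\VA}^{-2}+\beta^{-1}.
\]
By \cite[Lemmas 2.4 and A.2]{KMN}, the minimizer of $\CT(\Vu,\cdot)$ is $\beta^{-1}\Vp(\Vu)$, and $\tau^\star=\N{\Bb}^{-2}$. Since $\N{\Bb}^2<\beta$, the affine map $w$ is bijective. We call $\Vu$ the \emph{sparse component} of $w(\Vu)$.

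The two algorithms of \cite{KMN} are proximal gradient descent on $\CF$ and on $\CG$:
\begin{align}
\Vu^{k+1}&\in P_{\tau\alpha}\big(\Vu^k+\tau\Vp(\Vu^k)\big), &&0<\tau<\tau^\star,\label{eq:aug}\\
\Vw^{k+1}&\in\argmin_{\Vw\in\R^n}\frac1{2\mu}\N{\Vw-\Vw^k+\mu\VA^\top(\VA\Vw^k-\Vy)}_2^2+g(\Vw), &&0<\mu<\N{\VA}^{-2}.\label{eq:ic}
\end{align}
We call step sizes in these ranges admissible. Ties may be broken arbitrarily.

\subsection{Critical Points and Traps}

One notion describes both the critical points of $\CG$ and the fixed points of the iterations.

\begin{definition}\label{def:stat}
A vector $\Vu$ is \emph{$\tau$-stationary} if $\Vu\in P_{\tau\alpha}(\Vu+\tau\Vp(\Vu))$, that is, if
\begin{equation}\label{eq:stat}
t\,p_i(\Vu)\le\frac{t^2}{2\tau}+\alpha\big(\psi(u_i+t)-\psi(u_i)\big)\qquad\text{for all }i\in[n],\ t\in\R.
\end{equation}
A \emph{trap} is a $\tau^\star$-stationary local minimizer of $\CF$.
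\end{definition}

A $\tau$-stationary point is $\tau'$-stationary for all $\tau'<\tau$. The inequality is then strict for $t\neq0$, so the corresponding value of $P_{\tau'\alpha}$ is a singleton. Subadditivity of $\psi$ and differentiation of \eqref{eq:stat} at $t=0$ give
\begin{equation}\label{eq:kkt}
\N{\Vp(\Vu)}_\infty\le\Theta(1/\tau),\qquad p_i(\Vu)=\alpha\psi'(u_i)\quad\text{if }u_i\ne0.
\end{equation}
For an index with $u_i=0$, condition \eqref{eq:stat} is equivalent to $|p_i(\Vu)|\le\Theta(1/\tau)$.

\begin{lemma}\label{lem:dict}
The following statements hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The sparse component of a critical point of $\CG$ is $\beta^{-1}$-stationary.
\item The point $w(\Vu)$ is a fixed point of \eqref{eq:ic} if and only if $\Vu$ is $(\mu+\beta^{-1})$-stationary.
\item Every global minimizer of $\CF$ is a trap.
\item If $\Vu$ is a trap, then $w(\Vu)$ is a strict local minimizer of $\CG$. For all admissible step sizes, $\Vu$ and $w(\Vu)$ have arbitrarily small neighbourhoods that are invariant under \eqref{eq:aug} and \eqref{eq:ic}, respectively.
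\end{enumerate}
\end{lemma}

The proof is in Section \ref{app:dict}. Passing from $\CF$ to $\CG$ thus discards every local minimizer that fails to be $\beta^{-1}$-stationary. It remains to find out which ones survive.

\subsection{A Sufficient Number of Measurements}

We assume the restricted isometry property (RIP) of order $K$ in the form
\begin{equation}\label{eq:rip}
\tfrac12\N{\Vz}_2\le\N{\VA\Vz}_2\le\tfrac32\N{\Vz}_2\qquad\text{for all $K$-sparse }\Vz,
\end{equation}
and let $L>0$ and $\chi\ge1$ be numbers with
\begin{equation}\label{eq:frame}
\chi^{-1}L\,\Id_m\preceq\beta\,\Id_m+\VA\VA^\top\preceq L\,\Id_m.
\end{equation}
With $L=\beta+\N{\VA}^2$ one can take $\chi=1$ for tight frames, and $\chi=2$ for any matrix if $\beta\ge\N{\VA}^2$.

\begin{theorem}\label{thm:upper}
Let $\Vy$ be given by \eqref{eq:model}, assume \eqref{eq:rip} and \eqref{eq:frame}, and put $\theta=4c_qL(\alpha/\beta)^{1/(2-q)}$. If
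\begin{equation}\label{eq:cond}
K\ge s+150\,\chi^2c_q^2\,L^\kappa\,\frac{\N{\Vy}_2^2}{\theta^2},
\end{equation}
then every $\beta^{-1}$-stationary point $\Vu$ has at most $K-s$ non-zero entries and satisfies
\[
\N{\Vu-\ud}_2\le\theta\sqrt s+2\sqrt\chi\,\N{\Vze}_2.
\]
In particular, this holds for the sparse component of every critical point of $\CG$.
\end{theorem}

The proof is given in Section \ref{app:upper}. Any value of $\theta$ can be reached by adjusting $\alpha$. The factor $L^\kappa$ cannot be tuned away, since \eqref{eq:rip} forces $L\ge\N{\VA}^2\ge n/(4m)$.

\subsection{A Necessary Number of Measurements}

The next result shows that this factor is needed for every measurement matrix. No normalization of the columns is assumed.

\begin{theorem}\label{thm:lower}
Let $\VA\in\R^{m\times n}$ and $\alpha,\beta>0$ be arbitrary, with $n\ge4m$, and let $s$ be an integer with
\[
128\,m\Big(\frac mn\Big)^\kappa\le s\le\frac n2.
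\]
Then there is an $s$-sparse $\ud$ with $\N{\ud}_\infty\le1$ and $\N{\ud}_2\ge\frac34\sqrt s$ such that, for the noiseless datum $\Vy=\VA\ud$, some trap $\Vu$ satisfies
\[
u_i\,u^\dagger_i\le0\qquad\text{for all }i\in[n].
\]
In particular, $w(\Vu)$ is a strict local minimizer of $\CG$ and $\N{\Vu-\ud}_2\ge\N{\ud}_2$.
\end{theorem}

The proof, in Section \ref{app:lower}, obtains the signal and the trap together from one minimization problem.

To compare the two theorems, call $(\VA,\alpha,\beta)$ \emph{$s$-benign} if, for every $s$-sparse $\ud$ with $\N{\ud}_\infty\le1$ and $\Vy=\VA\ud$, the sparse component of every local minimizer of $\CG$ lies within distance $\frac12\sqrt s$ of $\ud$. By a Gaussian matrix we mean one with independent $\CN(0,1/m)$ entries.

\begin{corollary}\label{cor:law}
Let $n\ge16m$ and $1\le s\le n/2$. If $m\le\frac1{128}\,s\,(n/m)^\kappa$, then no triple is $s$-benign. If
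\[
m\ge C\,c_q^2\,s\,(n/m)^\kappa\log(en/m),
\]
then, with probability at least $1-Ce^{-cm}$, a Gaussian matrix is part of an $s$-benign triple for every $\beta\le n/m$.
\end{corollary}

The proof can be found in Section \ref{app:cor}.

\begin{remark}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The order in \eqref{eq:law} moves from $\sqrt{sn}$ as $q\to0$ to $s$ as $q\to1$. For every $q<1$ it is polynomial in $n$, even when $s=1$.
\item The proof of Theorem \ref{thm:lower} uses only that $\Bb$ and $\VA$ have the same kernel. It therefore also produces stable bad fixed points for single-penalty $\ell_q$ thresholding with any step size below $\N{\VA}^{-2}$.
\end{enumerate}
\end{remark}

\subsection{Gaussian Measurements and Global Convergence}

We now fix the signal and ask for uniqueness and exact support recovery. Let $\VA$ be Gaussian, $\Vv^\dagger\sim\CN(0,\sigma_v^2\Id_n)$ and $\Vxi\sim\CN(0,\sigma^2\Id_m)$, all independent, with $\sigma_v,\sigma\ge0$. Let $S=\supp(\ud)$ and $s=|S|$. Denote by $d_{\min}$ and $d_{\max}$ the smallest and largest of the $|u_i^\dagger|$, $i\in S$. The outcome is decided by the expected energy of the data,
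\[
\CE=\mathbb E\N{\Vy}_2^2=\N{\ud}_2^2+n\sigma_v^2+m\sigma^2.
\]

\begin{theorem}\label{thm:gauss}
There are absolute constants $c_0,C_0>0$ such that the following holds whenever $C_0\log n\le m\le n/16$ and $1\le s\le m/2$.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta\le n/m$ and define $\alpha$ by $c_q(\alpha/\beta)^{1/(2-q)}=d_{\min}m/(256n)$. Assume that
\begin{equation}\label{eq:good}
\CE\le\frac{c_0}{c_q^2}\,d_{\min}^2\,\frac m{\log n}\Big(\frac mn\Big)^\kappa.
\end{equation}
Then, with probability at least $1-C/n$, the functional $\CG$ has exactly one critical point $w(\Vu^\star)$, and
\[
\sgn(\Vu^\star)=\sgn(\ud),\qquad\N{\Vu^\star-\ud}_\infty\le\tfrac14d_{\min}(m/n)^{\kappa/2}.
\]
On the same event, \eqref{eq:ic} with any admissible $\mu$ and \eqref{eq:aug} with any $\tau\in[\beta^{-1},\tau^\star)$ converge R-linearly to $w(\Vu^\star)$ and $\Vu^\star$, respectively, from every initial point.
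\item Assume that $(n/m)^\kappa\ge C_0\log n$ and
\begin{equation}\label{eq:bad}
\CE\ge C_0\,d_{\max}^2\,\frac m{\log(en/m)}\Big(\frac mn\Big)^\kappa.
\end{equation}
Then for each $\alpha,\beta>0$, with probability at least $1-C/n$, there is a trap whose support differs from $S$. If $\N{\ud}_2^2\ge\CE/2$, its support can be taken disjoint from $S$.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{app:good} and \ref{app:bad}.

\begin{remark}
Fix $q$ and $\varepsilon>0$, let $m\le n^{1-\varepsilon}$ with $n$ large, and let $d_{\max}/d_{\min}$ be bounded. Then \eqref{eq:good} and \eqref{eq:bad} match up to constants.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Without noise the threshold is $m\asymp n^{\frac{2-2q}{4-3q}}(s\log n)^{\frac{2-q}{4-3q}}$.
\item Above this threshold, the largest tolerable pre-measurement noise is
\[
\sigma_v^2\asymp\frac{d_{\min}^2}{\log n}\Big(\frac mn\Big)^{1+\kappa}.
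\]
Noise folding accounts for one factor $m/n$. The remaining factor $(m/n)^\kappa$ is the cost of requiring that every local minimizer has the correct support.
\end{enumerate}
\end{remark}

\section{Discussion}

The infimal convolution was introduced in \cite{KMN} to save computation. We have seen that it also changes the set of local minimizers. It can turn a functional that always has a local minimizer at zero into one with a single, correct critical point. This takes polynomially more measurements than global minimization does, whatever the matrix. We have not tried to optimize constants, and three questions remain open.

First, the two bounds in Corollary \ref{cor:law} differ by $\log(en/m)$. Theorem \ref{thm:gauss}(ii) shows that Gaussian matrices need this factor. We do not know whether all matrices do.

Second, our lower bounds exhibit open sets of bad initial points. They do not exclude that a particular initialization, or continuation in $\alpha$ as in \cite{JJL}, succeeds with fewer measurements. The probability of reaching a bad trap from a random start is unknown.

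Third, the conditions of Theorem \ref{thm:gauss} match only when the non-zero entries of $\ud$ are of comparable size. It would be useful to know the threshold for signals with decaying entries.

\appendix
\section{Proofs}

We use two elementary facts. The first is the identity
\begin{equation}\label{eq:coord}
\CF(\Vu+t\Ve_i)-\CF(\Vu)=-t\,p_i(\Vu)+\frac{t^2}2\N{\Bb\Ve_i}_2^2+\alpha\big(\psi(u_i+t)-\psi(u_i)\big).
\end{equation}
Since $\N{\Bb\Ve_i}_2^2\le1/\tau^\star$, inequality \eqref{eq:stat} holds with $\tau=\tau^\star$ for each pair $(i,t)$ that makes \eqref{eq:coord} non-negative. The second fact is the following.

\begin{lemma}\label{lem:local}
If $\Vu$ is a local minimizer of $\CF$ on $\R^{\supp(\Vu)}$, then it is a local minimizer on $\R^n$.
\end{lemma}
\begin{proof}
Split a small perturbation as $\Vh'+\Vh''$, with $\Vh'$ supported in $\supp(\Vu)$ and $\Vh''$ outside it. If $D$ is a local Lipschitz constant of the quadratic term with respect to $\N{\cdot}_1$, then
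\[
\CF(\Vu+\Vh'+\Vh'')\ge\CF(\Vu+\Vh')-D\N{\Vh''}_1+\frac\alpha q\N{\Vh''}_q^q\ge\CF(\Vu),
\]
because $q<1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dict}}\label{app:dict}

The normal equation for minimizing $\CT(\Vu,\cdot)$ shows that
\begin{equation}\label{eq:normal}
\VA^\top(\VA\Vw-\Vy)+\beta(\Vw-\Vu)=\Vo\quad\Longleftrightarrow\quad\Vw=w(\Vu).
\end{equation}
Strong convexity of $\CT(\Vu,\cdot)$ gives
\begin{equation}\label{eq:sandwich}
\CG(\Vw)=\CT(\Vu,\Vw-\Vu)\ge\CF(\Vu)+\frac\beta2\N{\Vw-w(\Vu)}_2^2\qquad\text{for }\Vu\in P_{\alpha/\beta}(\Vw).
\end{equation}

(i) For $\Vu\in P_{\alpha/\beta}(\Vw)$, the smooth function $\CT(\Vu,\cdot-\Vu)$ majorizes $\CG$ and touches it at $\Vw$. Any Fr\'echet subgradient of $\CG$ at $\Vw$ thus equals $\VA^\top(\VA\Vw-\Vy)+\beta(\Vw-\Vu)$. Since $P_{\alpha/\beta}$ is locally bounded with closed graph, every limiting subgradient has this form for some $\Vu\in P_{\alpha/\beta}(\Vw)$. At a critical point, \eqref{eq:normal} gives $\Vw=w(\Vu)$, and so $\Vu\in P_{\alpha/\beta}(\Vu+\beta^{-1}\Vp(\Vu))$.

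(ii) Put $\tau=\mu+\beta^{-1}$ and $\Vz=\Vw-\mu\VA^\top(\VA\Vw-\Vy)$. Insert the definition of $g$ into \eqref{eq:ic} and exchange the two minimizations, as in \cite[Lemma 2.10]{KMN}. This shows that the successors of $\Vw$ are the points
\[
\frac{\Vz+\mu\beta\Vu}{1+\mu\beta},\qquad\Vu\in P_{\tau\alpha}(\Vz).
\]
Such a point equals $\Vw$ exactly when the equation in \eqref{eq:normal} holds, and then $\Vz=\Vu+\tau\Vp(\Vu)$.

(iii) This follows from \eqref{eq:coord}.

(iv) Every local minimizer of an $\ell_q$-regularized least squares functional is strict \cite[Lemma 3.1 and Theorem 3.2]{HLMY}. Since $\beta^{-1}<\tau^\star$, we have $P_{\alpha/\beta}(w(\Vu))=\{\Vu\}$. For $\Vw'$ near $w(\Vu)$, each $\Vu'\in P_{\alpha/\beta}(\Vw')$ is therefore near $\Vu$. By \eqref{eq:sandwich}, $\CG(\Vw')\ge\CF(\Vu)=\CG(w(\Vu))$, with equality only if $\Vu'=\Vu$ and $\Vw'=w(\Vu)$.

Let $(\Phi,\bar\Vx)$ be $(\CF,\Vu)$ or $(\CG,w(\Vu))$. For admissible step sizes, the descent lemma gives $\gamma>0$ such that every successor $\Vx^+$ of a point $\Vx$ satisfies
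\begin{equation}\label{eq:descent}
\Phi(\Vx^+)\le\Phi(\Vx)-\gamma\N{\Vx^+-\Vx}_2^2.
\end{equation}
In both iterations the relevant $\tau$ is smaller than $\tau^\star$, so $\bar\Vx$ is its own only successor. Take any $\varepsilon>0$ such that $\bar\Vx$ is the only minimizer of $\Phi$ on its closed $\varepsilon$-ball. By local boundedness and the closed graph, there is $\delta<\varepsilon$ such that all successors of points of the $\delta$-ball lie in the $\varepsilon$-ball. Let $\Phi_0>\Phi(\bar\Vx)$ be the minimum of $\Phi$ on $\{\delta\le\N{\Vx-\bar\Vx}_2\le\varepsilon\}$. By \eqref{eq:descent}, the open set $\{\N{\Vx-\bar\Vx}_2<\delta,\ \Phi(\Vx)<\Phi_0\}$ is invariant. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first rescale $\CF$ by $4L/\beta$. Put
\[
\VV=\frac{4L}\beta\VW,\quad\VM=\VV^{1/2}\VA,\quad\tilde\Vy=\VV^{1/2}\Vy,\quad\tilde\Vze=\VV^{1/2}\Vze,\quad a=\frac{4L\alpha}\beta,\quad\lambda=a^{\frac1{2-q}},
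\]
and $\tilde\Vp(\Vu)=\VM^\top(\tilde\Vy-\VM\Vu)=\frac{4L}\beta\Vp(\Vu)$. By \eqref{eq:frame}, $4\,\Id_m\preceq\VV\preceq4\chi\,\Id_m$, so
\begin{equation}\label{eq:Mrip}
\N{\Vz}_2^2\le\N{\VM\Vz}_2^2\le9\chi\N{\Vz}_2^2\qquad\text{for all $K$-sparse }\Vz.
\end{equation}
Since $4L\ge4\N{\VA}^2\ge1$, we also have
\begin{equation}\label{eq:scales}
\theta=\frac{4L}\beta\Theta(\beta)=c_q(4L)^{\kappa/2}\lambda\ge\lambda.
\end{equation}
Let $\Vu$ be $\beta^{-1}$-stationary. Then \eqref{eq:kkt} becomes
\begin{equation}\label{eq:kkt2}
\N{\tilde\Vp(\Vu)}_\infty\le\theta,\qquad\tilde p_i(\Vu)=a\psi'(u_i)\quad\text{if }u_i\ne0.
\end{equation}

\paragraph{Sparsity.} With $\Vr=\tilde\Vy-\VM\Vu$ we have
\[
0\le a\N{\Vu}_q^q=\langle\Vu,\tilde\Vp(\Vu)\rangle=\langle\tilde\Vy-\Vr,\Vr\rangle.
\]
Hence $\N{\Vr}_2^2\le\N{\tilde\Vy}_2^2\le4\chi\N{\Vy}_2^2$ and $a\N{\Vu}_q^q\le\frac14\N{\tilde\Vy}_2^2\le\chi\N{\Vy}_2^2$. Put $N=\chi^2\N{\Vy}_2^2/\lambda^2$. By \eqref{eq:cond} and \eqref{eq:scales}, $37N\le K-s$.

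An entry with $|u_i|\ge\lambda$ contributes at least $\lambda^2$ to $a\N{\Vu}_q^q$, so there are at most $N$ such entries. An entry with $0<|u_i|<\lambda$ has $|\tilde p_i(\Vu)|>\lambda$. For a non-empty set $I$ of at most $K$ indices of this second kind, \eqref{eq:Mrip} gives
\[
|I|\lambda^2<\N{\VM_I^\top\Vr}_2^2\le9\chi\N{\Vr}_2^2\le36N\lambda^2.
\]
This excludes $|I|=K$. We may thus take all these indices at once, and there are at most $36N$ of them. Altogether $|\supp(\Vu)|\le37N\le K-s$.

\paragraph{Error bound.} The vector $\Vh=\Vu-\ud$ is now $K$-sparse, and $\Vr=\tilde\Vze-\VM\Vh$. Outside $\supp(\ud)$ we have $h_i\tilde p_i(\Vu)=a|u_i|^q\ge0$. By \eqref{eq:kkt2} and \eqref{eq:Mrip},
\[
\N{\VM\Vh}_2^2=\langle\VM\Vh,\tilde\Vze\rangle-\langle\Vh,\tilde\Vp(\Vu)\rangle
\le\N{\VM\Vh}_2\N{\tilde\Vze}_2+\theta\sqrt s\,\N{\Vh}_2
\le\N{\VM\Vh}_2\big(\N{\tilde\Vze}_2+\theta\sqrt s\big).
\]
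The claim follows from $\N{\Vh}_2\le\N{\VM\Vh}_2$ and $\N{\tilde\Vze}_2\le2\sqrt\chi\N{\Vze}_2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first find a sign vector that is almost orthogonal to the row space of $\VA$, and whose measurements can be reproduced by $2m$ other columns with small coefficients.

\begin{lemma}\label{lem:volume}
Let $n\ge4m$ and $1\le s\le n/2$. There are a vector $\Vx^0\in\{0,\pm1\}^n$ with exactly $s$ non-zero entries and a $2m$-sparse vector $\Vz$, with disjoint supports, such that
\[
\VA\Vz=\VA\Vx^0,\qquad\N{\Vz}_2^2\le2s,\qquad\N{\VPi\Vx^0}_2^2\le4sm/n.
\]
\end{lemma}
\begin{proof}
The statement depends only on the kernel of $\VA$, so we may assume that $\VA$ has $r\le m$ orthonormal rows. Its columns $\Va_i$ then satisfy $\sum_i\N{\Va_i}_2^2=r$, and $\N{\VPi\Vx}_2=\N{\VA\Vx}_2$ for all $\Vx$.

Choose $J$ of size $2m$ that maximizes the determinant of $\VX=\VA_J\VA_J^\top$. This determinant is positive. Put $\ell_{ij}=\Va_i^\top\VX^{-1}\Va_j$. Since $\sum_{j\in J}\ell_{jj}=r$, some $j\in J$ has $\ell_{jj}\le1/2$. Exchanging this $j$ for an index $i\notin J$ multiplies the determinant by $(1+\ell_{ii})(1-\ell_{jj})+\ell_{ij}^2$. By maximality, $\ell_{ii}\le1$ for all $i\notin J$.

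Let $S_0$ index the $s$ shortest columns outside $J$. Let $\Vx^0$ have independent uniform signs on $S_0$, and define $\Vz\in\R^J$ by $\Vz_J=\VA_J^\top\VX^{-1}\VA\Vx^0$. Then $\VA\Vz=\VA\Vx^0$ and
\[
\mathbb E\N{\Vz}_2^2=\sum_{i\in S_0}\ell_{ii}\le s,\qquad
\mathbb E\N{\VPi\Vx^0}_2^2=\sum_{i\in S_0}\N{\Va_i}_2^2\le\frac{sm}{n-2m}\le\frac{2sm}n.
\]
Some choice of signs therefore satisfies $\frac1s\N{\Vz}_2^2+\frac n{2sm}\N{\VPi\Vx^0}_2^2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\Vx^0$ and $\Vz$ from Lemma \ref{lem:volume}, and put $\Theta^\star=\Theta(\N{\Bb}^2)$. Consider
\[
H(\Vx,\Vu)=\frac12\N{\Bb(\Vx-\Vu)}_2^2+\frac\alpha q\N{\Vu}_q^q+\Theta^\star\N{\Vx-\Vx^0}_1
\]
on the closed set of pairs such that, for every $i$, the entry $x_i$ lies between $0$ and $x_i^0$, and $x_iu_i\le0$. By coercivity there is a minimizer $(\Vx,\Vu)$. We take $\ud=\Vx$ and $\Vy=\VA\Vx$. Then $H(\Vx,\cdot)$ and $\CF$ differ by a constant.

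\paragraph{The signal is large.} The pairs $(\Vx^0,\Vo)$ and $(\Vx^0,\Vz)$ are feasible. The minimum of $H$ is at most any weighted geometric mean of their values, so
\[
\Theta^\star\N{\Vx-\Vx^0}_1\le\Big(\frac12\N{\Bb}^2\N{\VPi\Vx^0}_2^2\Big)^{\kappa/2}\Big(\frac\alpha q\N{\Vz}_q^q\Big)^{\frac1{2-q}}.
\]
The sum in \eqref{eq:Theta} is at least the geometric mean of its two terms with the same weights. This mean does not depend on $t$, and gives $\Theta^\star\ge(\N{\Bb}^2/2)^{\kappa/2}(\alpha/q)^{1/(2-q)}$. The parameters $\alpha$ and $\beta$ thus cancel. Using $\N{\Vz}_q^q\le(2m)^{1-q/2}\N{\Vz}_2^q$ and $\frac q{2-q}=1-\kappa$, we obtain
\[
\N{\Vx-\Vx^0}_1\le\sqrt{2m}\,\N{\VPi\Vx^0}_2^\kappa\,\N{\Vz}_2^{1-\kappa}\le\sqrt{8sm(m/n)^\kappa}\le\frac s4.
\]
Therefore $\N{\Vx}_2\ge\N{\Vx}_1/\sqrt s\ge\frac34\sqrt s$.

\paragraph{The point $\Vu$ is a trap.} Small changes of the non-zero entries of $\Vu$ are feasible, so $\Vu$ is a local minimizer of $\CF$ by Lemma \ref{lem:local}. It remains to check \eqref{eq:stat} with $\tau=\tau^\star$. If $x_i=0$, then $u_i$ is unconstrained and \eqref{eq:coord} applies.

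Suppose that $x_i>0$, the case $x_i<0$ being symmetric. Then $u_i\le0$, and \eqref{eq:coord} gives \eqref{eq:stat} for all $t\le|u_i|$. Decreasing $x_i$ by a small $\varepsilon>0$ is feasible and changes $H$ by $\varepsilon(\Theta^\star-p_i(\Vu))+O(\varepsilon^2)$. Hence $p_i(\Vu)\le\Theta^\star$. Now let $t=|u_i|+t'$ with $t'>0$. Applying \eqref{eq:stat} at $|u_i|$ and \eqref{eq:Theta} at $t'$ gives
\[
t\,p_i(\Vu)\le\Big(\frac{u_i^2}{2\tau^\star}-\alpha\psi(u_i)\Big)+\Big(\frac{t'^2}{2\tau^\star}+\alpha\psi(t')\Big)
\le\frac{t^2}{2\tau^\star}+\alpha\big(\psi(u_i+t)-\psi(u_i)\big).
\]
Thus $\Vu$ is a trap. The remaining claims follow from $x_iu_i\le0$ and Lemma \ref{lem:dict}(iv).
\end{proof}

\subsection{Gaussian Estimates and Proof of Corollary \ref{cor:law}}\label{app:cor}

Let $\VA$ be Gaussian with $n\ge16m$. Put $K_*=m/\log(en/m)$ and $\nu^2=n\sigma_v^2+m\sigma^2$. Each of the following statements holds with probability at least $1-Ce^{-cm}$.
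\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item All $m$ singular values of $\VA$ lie in $[\frac12\sqrt{n/m},\frac32\sqrt{n/m}]$ \cite[Theorem 9.26]{FR}.
\item The RIP \eqref{eq:rip} holds with $K=\lfloor cK_*\rfloor$ \cite[Theorem 9.2]{FR}.
\item For a fixed $\Vx$, we have $\N{\VA\Vx}_2\le2\N{\Vx}_2$.
\item For a fixed $J$ of size $\lfloor n/2\rfloor$, every $\Vrho\in\R^m$ equals $\VA\Vz$ for some $\Vz\in\R^J$ with $\N{\Vz}_1\le C\sqrt{K_*}\N{\Vrho}_2$. This is the $\ell_1$-quotient property \cite[Theorem 11.19]{FR}.
\item For a fixed $S$ with $|S|\le m/2$, we have $\nu/4\le\dist(\Vze,\ran\VA_S)\le\N{\Vze}_2\le3\nu$.
\end{enumerate}
Statements (G3) and (G5) are chi-square tail bounds. For (G5), note that given $\VA$ the vector $\Vze$ is centered Gaussian with covariance $\sigma^2\Id_m+\sigma_v^2\VA\VA^\top$. Under (G1) the eigenvalues of this matrix lie between $\nu^2/(4m)$ and $9\nu^2/(4m)$.

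\begin{proof}[Proof of Corollary \ref{cor:law}]
The first claim is contained in Theorem \ref{thm:lower}. For the second, assume (G1) and (G2). For every $\beta\le n/m$, condition \eqref{eq:frame} holds with $L=4n/m$ and $\chi=16$. Choose $\alpha$ such that $\theta=1/2$. The assumption on $m$ gives $s\le K$, hence $\N{\Vy}_2^2\le9s/4$, and then also \eqref{eq:cond}. Theorem \ref{thm:upper} applies.
\end{proof}

The columns of $\Bb$ are dependent. We replace independence by rotation invariance.

\begin{lemma}\label{lem:rot}
Let $E\subset\R^n$ be a fixed subspace with $\dim E\ge n/4$, and let $\Vrho\in\R^m$ be a Borel function of $(\VA\VP_{E^\perp},\VA\VA^\top,\Vze)$. Outside an event of probability $2n^{-3}$, statement (G1) implies
\[
\N{\VP_E\VA^\top\Vrho}_\infty\le9\sqrt{\frac{\log n}m}\,\N{\Vrho}_2.
\]
\end{lemma}
\begin{proof}
Let $\VO$ be an orthogonal matrix that fixes $E^\perp$ pointwise. The map $(\VA,\Vv^\dagger,\Vxi)\mapsto(\VA\VO,\VO^\top\Vv^\dagger,\Vxi)$ preserves the joint law and leaves $\Vrho$ unchanged. It sends $\Vz=\VP_E\VA^\top\Vrho$ to $\VO^\top\Vz$. On $\{\Vz\neq\Vo\}$, the direction of $\Vz$ is therefore uniform on the unit sphere of $E$. The spherical cap bound gives $\mathbb P(|z_i|>t\N{\Vz}_2)\le2e^{-t^2n/8}$. Take $t=6\sqrt{\log n/n}$, sum over $i$, and use $\N{\Vz}_2\le\frac32\sqrt{n/m}\,\N{\Vrho}_2$.
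\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}(i)}\label{app:good}

Write $d=d_{\min}$ and assume (G1), (G2) and (G5). We use the notation of Section \ref{app:upper} with $L=4n/m$ and $\chi=16$. The choice of $\alpha$ and \eqref{eq:scales} give
\[
\theta=\frac d{16},\qquad\frac d{64c_q}\Big(\frac mn\Big)^{\kappa/2}\le\lambda\le\frac d{16}\Big(\frac mn\Big)^{\kappa/2}.
\]
Thus \eqref{eq:good} implies
\begin{equation}\label{eq:small}
s\lambda^2\le\CE\le64^2c_0\,\lambda^2\frac m{\log n}.
\end{equation}
If $c_0$ is small, then $s\le K/2$, hence $\N{\Vy}_2^2\le C\CE$, and \eqref{eq:cond} holds. By Theorem \ref{thm:upper}, every $\beta^{-1}$-stationary point has at most $K-s$ non-zero entries.

\paragraph{A candidate supported on $S$.} Let $\phi$ be a primitive of $\phi'(t)=t\max\{|t|,d/4\}^{q-2}$. Then $\phi'(t)=\psi'(t)$ for $|t|\ge d/4$. Since $a=\lambda^{2-q}$ and $\lambda\le d/16$, the function $a\phi'$ is bounded by $\lambda$ and is $\frac12$-Lipschitz. For $I\subset S$ define
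\[
Q_I(\Vz)=\frac12\N{\tilde\Vze-\VM\Vz}_2^2+a\sum_{i\in I}\phi(u_i^\dagger+z_i),\qquad\Vz\in\R^I.
\]
If $\VM_I^\top\VM_I\succeq\Id$, which holds on our event, then $Q_I$ is $\frac12$-strongly convex, and we let $\Vz^I$ be its minimizer. Otherwise put $\Vz^I=\Vo$. Let $\Vr^I=\tilde\Vze-\VM\Vz^I$.

Optimality gives $\N{\VM_I^\top\Vr^I}_\infty\le\lambda$, so the component of $\Vr^I$ in $\ran\VM_I$ has norm at most $\lambda\sqrt s$. Its orthogonal component is that of $\tilde\Vze$. Hence
\[
\N{\Vr^I}_2^2\le\N{\tilde\Vze}_2^2+s\lambda^2\le C\CE.
\]
The vector $\VV^{1/2}\Vr^I$ is a Borel function of $(\VA_I,\VA\VA^\top,\Vze)$, and $\VM^\top\Vr^I=\VA^\top\VV^{1/2}\Vr^I$. Apply Lemma \ref{lem:rot} with $E=\R^{I^c}$ to the $s+1$ sets $I=S$ and $I=S\setminus\{i\}$, $i\in S$. Outside an event of probability $2n^{-2}$, and for small $c_0$, \eqref{eq:small} yields for all these sets
\begin{equation}\label{eq:off}
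\max_{j\notin I}|(\VM^\top\Vr^I)_j|\le C\sqrt{\frac{\CE\log n}m}\le\frac\lambda2.
\end{equation}

Fix $i\in S$ and let $I=S\setminus\{i\}$. All entries of $\nabla Q_S(\Vz^I)$ vanish except the $i$-th. That entry equals $a\phi'(u_i^\dagger)-(\VM^\top\Vr^I)_i$ and has modulus at most $3\lambda/2$. Strong convexity gives
\[
|z^S_i|\le\N{\Vz^S-\Vz^I}_2\le3\lambda.
\]
Put $\Vu^\star=\ud+\Vz^S$. It has the asserted signs and error bound, and $|u_i^\star|\ge d/2$ on $S$. Since $\tilde\Vp(\Vu^\star)=\VM^\top\Vr^S$, we have
\[
\tilde p_i(\Vu^\star)=a\phi'(u^\star_i)\quad\text{for }i\in S,\qquad|\tilde p_i(\Vu^\star)|\le\lambda/2\quad\text{for }i\notin S.
\]

\paragraph{Uniqueness.} Let $\Vu$ be $\beta^{-1}$-stationary. Put $\Vh=\Vu-\Vu^\star$ and $\Delta_i=\tilde p_i(\Vu^\star)-\tilde p_i(\Vu)$. Since $\Vh$ is $K$-sparse,
\[
\N{\Vh}_2^2\le\N{\VM\Vh}_2^2=\sum_ih_i\Delta_i.
\]
We claim that $h_i\Delta_i\le h_i^2/2$ for all $i$. Let $h_i\ne0$ and use \eqref{eq:kkt2}.
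\begin{itemize}[itemsep=0pt]
\item If $i\notin S$, then $h_i\Delta_i\le\frac\lambda2|h_i|-a|h_i|^q$. This is negative for $|h_i|\le\lambda$, and at most $h_i^2/2$ otherwise.
\item If $i\in S$ and $|h_i|\ge d/4$, then $|\Delta_i|\le\lambda+\theta\le d/8\le|h_i|/2$.
\item If $i\in S$ and $|h_i|<d/4$, then $|u_i|>d/4$, so $|\Delta_i|=|a\phi'(u_i^\star)-a\phi'(u_i)|\le|h_i|/2$.
\end{itemize}
Hence $\Vh=\Vo$. A global minimizer of $\CF$ exists and is $\beta^{-1}$-stationary, so it equals $\Vu^\star$. By Lemma \ref{lem:dict}, $\Vu^\star$ is a trap and $\Vw^\star=w(\Vu^\star)$ is the only critical point of $\CG$.

\paragraph{Convergence.} Let $\Vx^k$ be the iterates of either method and $\Phi$ its objective. By \eqref{eq:descent} and coercivity, the sequence is bounded and its increments tend to zero. Since the iteration map has a closed graph, every accumulation point is a fixed point. For the stated step sizes, Lemma \ref{lem:dict}(ii) and the previous step leave only $\Vu^\star$, respectively $\Vw^\star$. The sequence therefore converges to this point.

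We next show that the iterates eventually stay in a region where $\Phi$ is smooth and strongly convex. The non-zero entries of the iterates \eqref{eq:aug} are bounded away from zero, so $\Vu^k\in\R^S$ for large $k$. Near $\Vu^\star$, the restriction of $\frac{4L}\beta\CF$ to $\R^S$ equals $Q_S(\cdot-\ud)$ up to a constant. This settles the case of \eqref{eq:aug}.

For $\Vw$ near $\Vw^\star$, every $\Vu\in P_{\alpha/\beta}(\Vw)$ is near $\Vu^\star$ and hence has support $S$. It solves $u_i+\frac\alpha\beta\psi'(u_i)=w_i$ for $i\in S$. Since $\alpha/\beta\le a$, the left side has derivative at least $1/2$. So $\Vu$ and $\CG(\Vw)$ depend smoothly on $\Vw$. By \eqref{eq:sandwich}, the quadratic growth of $\CF$ on $\R^S$, and the fact that $w$ is affine, $\CG$ grows quadratically at $\Vw^\star$. Its Hessian there is thus positive definite.

For large $k$, the optimality condition of the proximal step bounds $\N{\nabla\Phi(\Vx^{k+1})}_2$ by a multiple of $\N{\Vx^{k+1}-\Vx^k}_2$, where for $\CF$ the gradient is taken in $\R^S$. Strong convexity and \eqref{eq:descent} then give $D>0$ with
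\[
\Phi(\Vx^{k+1})-\min\Phi\le D\big(\Phi(\Vx^k)-\Phi(\Vx^{k+1})\big).
\]
The values converge geometrically, and by quadratic growth so do the iterates. \qed

\subsection{Proof of Theorem \ref{thm:gauss}(ii)}\label{app:bad}

Fix $J\subset S^c$ of size $\lfloor n/2\rfloor$. Assume (G1), (G4), (G5), and (G3) for the vectors $\ud,\Ve_1,\dots,\Ve_n$. Since $m\ge C_0\log n$, this has probability at least $1-C/n$. We also discard the exceptional events of the at most two applications of Lemma \ref{lem:rot} below. Put
\[
\omega=(m/n)^{\kappa/2},\qquad\Theta^\star=\Theta(\N{\Bb}^2),\qquad\Vrho(\Vu)=\VW(\Vy-\VA\Vu).
\]
Then $\Vp(\Vu)=\VA^\top\Vrho(\Vu)$, and the hypotheses read $\omega^2\log n\le1/C_0$ and $\CE\ge C_0d_{\max}^2\omega^2K_*$.

\paragraph{Minimizers have small residuals.} Let $\Vu$ minimize $\CF$ over $\R^J$ or over $\R^n$. For $j\in J$, identity \eqref{eq:coord} and subadditivity of $\psi$ give
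\[
|p_j(\Vu)|\le\Theta(\N{\Bb\Ve_j}_2^2)\le\Theta^\star\N{\VPi\Ve_j}_2^\kappa\le4\omega\Theta^\star.
\]
The last step uses $\N{\VPi\Ve_j}_2\le2\sqrt{m/n}\,\N{\VA\Ve_j}_2\le4\sqrt{m/n}$. Write $\Vrho(\Vu)=\VA\Vz$ as in (G4). Then $\N{\Vrho(\Vu)}_2^2=\langle\Vz,\Vp(\Vu)\rangle$, and therefore
\begin{equation}\label{eq:res}
\N{\Vrho(\Vu)}_2\le C_1\,\omega\sqrt{K_*}\,\Theta^\star
\end{equation}
with an absolute constant $C_1$. We take $C_0\ge32C_1^2$ and distinguish two deterministic cases.

\paragraph{Case 1: $\N{\ud}_2\ge4C_1d_{\max}\omega\sqrt{K_*}$.} This includes the case $\N{\ud}_2^2\ge\CE/2$. Let $\Vu$ be the lexicographically smallest minimizer of $\CF$ over $\R^J$. By Lemma \ref{lem:local} it is a local minimizer on $\R^n$. By \eqref{eq:coord} it satisfies \eqref{eq:stat} with $\tau=\tau^\star$ for all $i\in J$.

The vector $\Vrho=\Vrho(\Vu)$ is a Borel function of $(\VA_J,\VA\ud,\VA\VA^\top,\Vze)$. Lemma \ref{lem:rot} thus applies with $E=\R^{J^c}\cap\{\ud\}^\perp$. For $i\notin J$ we have
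\[
p_i(\Vu)=\frac{u_i^\dagger}{\N{\ud}_2^2}\langle\VA\ud,\Vrho\rangle+(\VP_E\VA^\top\Vrho)_i.
\]
By \eqref{eq:res} and $K_*\le m$,
\[
|p_i(\Vu)|\le\Big(\frac{2d_{\max}}{\N{\ud}_2}+9\sqrt{\frac{\log n}m}\Big)\N{\Vrho}_2\le\Big(\frac12+9C_1\omega\sqrt{\log n}\Big)\Theta^\star\le\Theta^\star
\]
if $C_0$ is large. Since $u_i=0$, this is \eqref{eq:stat} for $i\notin J$. So $\Vu$ is a trap, and its support is disjoint from $S$.

\paragraph{Case 2: $\N{\ud}_2<4C_1d_{\max}\omega\sqrt{K_*}$.} Now $\nu^2\ge\CE/2$. Let $\Vu$ be a global minimizer of $\CF$. It is a trap, so we are done unless its support is $S$. Assume that it is. By (G1) the condition number of $\VW$ is at most $9$, so (G5) gives
\[
\N{\Vrho(\Vu)}_2\ge\tfrac19\N{\VW}\dist(\Vze,\ran\VA_S)\ge c\,\N{\VW}\sqrt\CE.
\]
Together with \eqref{eq:res}, this yields $\N{\VW}\le C\omega\sqrt{K_*/\CE}\,\Theta^\star$.

We show that the origin is then a trap. Write $\Vp(\Vo)=\VA^\top\VW\VA\ud+\VA^\top\VW\Vze$. The component of the first term along $\ud$ has entries at most $4\N{\VW}d_{\max}$ in modulus. Apply Lemma \ref{lem:rot} with $E=\{\ud\}^\perp$ to the rest of that term, and with $E=\R^n$ to the second term. We obtain
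\[
\N{\Vp(\Vo)}_\infty\le\N{\VW}\Big(4d_{\max}+C\sqrt{\frac{\CE\log n}m}\Big)
\le C\Big(\frac{d_{\max}\omega\sqrt{K_*}}{\sqrt\CE}+\omega\sqrt{\log n}\Big)\Theta^\star
\le\frac{2C}{\sqrt{C_0}}\,\Theta^\star.
\]
For large $C_0$ the origin is $\tau^\star$-stationary. It is a local minimizer by Lemma \ref{lem:local}, and its support differs from $S$. \qed

\begin{thebibliography}{99}\small
\bibitem{ACE} E.~Arias-Castro and Y.~C. Eldar. Noise folding in compressed sensing. \emph{IEEE Signal Process. Lett.}, 18:478--481, 2011.
\bibitem{BHWY} L.~Bai, Y.~Hu, H.~Wang, and X.~Yang. Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274.
\bibitem{BE} A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23:1480--1509, 2013.
\bibitem{BLR} K.~Bredies, D.~A. Lorenz, and S.~Reiterer. Minimization of non-smooth, non-convex functionals by iterative thresholding. \emph{J. Optim. Theory Appl.}, 165, 2015.
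\bibitem{CGO} M.~Carlsson, D.~Gerosa, and C.~Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.
\bibitem{CXY} X.~Chen, F.~Xu, and Y.~Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32:2832--2852, 2010.
\bibitem{EK} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110:14557--14562, 2013.
\bibitem{FL} S.~Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.}, 26:395--407, 2009.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GN} M.~Grasmair and V.~Naumova. Conditions on optimal support recovery in unmixing problems by means of multi-penalty regularization. arXiv:1601.01461.
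\bibitem{HLMY} Y.~Hu, C.~Li, K.~Meng, and X.~Yang. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. arXiv:1708.07010.
\bibitem{JJL} Y.~Jiao, B.~Jin, and X.~Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. \emph{IEEE Signal Process. Lett.}, 24:784--788, 2017.
\bibitem{KMN} \v Z.~Kereta, J.~Maly, and V.~Naumova. Computational approaches to non-convex, sparsity-inducing multi-penalty regularization. arXiv:1908.02503.
\bibitem{LB} H.~Liu and R.~F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.
\bibitem{LW15} P.-L. Loh and M.~J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16:559--616, 2015.
\bibitem{LW17} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45:2455--2482, 2017.
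\bibitem{MO} A.~Mikhalev and I.~V. Oseledets. Rectangular maximum-volume submatrices and their applications. \emph{Linear Algebra Appl.}, 538:187--211, 2018.
\bibitem{NP} V.~Naumova and S.~Peter. Minimization of multi-penalty functionals by alternating iterative thresholding and optimal parameter choices. arXiv:1403.6718.
\bibitem{SBA} E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J. Imaging Sci.}, 8:1607--1639, 2015.
\bibitem{Woj} P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10:1--13, 2010.
\bibitem{ZLX} J.~Zeng, S.~Lin, and Z.~Xu. Sparse regularization: convergence of iterative jumping thresholding algorithm. arXiv:1402.5744.
\bibitem{ZZ} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high dimensional sparse estimation problems. arXiv:1108.4988.
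\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11:752--799, 2017.
\bibitem{SR3} P.~Zheng, T.~Askham, S.~L. Brunton, J.~N. Kutz, and A.~Y. Aravkin. A unified framework for sparse relaxed regularized regression: SR3. arXiv:1807.05411.
\end{thebibliography}

\end{document}
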